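# Towards Sharp Rates for Reusing Adaptively Generated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies sampling loops in which each generation is fitted to earlier data, and all generations are then pooled to estimate a mean under a target distribution. If the generations are fixed in advance, an error of $V^{1/2}$ is attainable. Here $V=(1+\chi^2)/n$, and $\chi^2$ is the divergence of the target from the mixture of all generations. We settle whether this guarantee survives adaptation. It does not: the optimal error is of order $V^{1/3}$. The lower bound holds for every estimator, even with noiseless outcomes and a known sampling rule, and a simple capped average attains it. We also determine the optimal rate for every tail profile of the importance weights. With $K$ actions there is a phase transition, and the rate is $\min\{V^{1/3},K^{1/4}V^{1/2}\}$ up to a factor $(\log K)^{1/4}$. Finally, for $s$-smooth mean outcomes in dimension $d$, the optimal exponent of $V$ is $(2s+d)/(4s+3d)$, so no finite smoothness restores the square root.

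## 1 Introduction

Many datasets are produced by models that were trained on earlier parts of the same dataset. An adaptive importance sampler refits its proposal after each batch. A recommender system or an adaptive trial updates its policy from its own logs. Since outcomes are expensive, one would like to reuse the whole archive to evaluate a target distribution, even when no single generation covers that target.

When the generations are fixed in advance, there is a classical answer. Weighting every sample against the mixture of all generations gives an unbiased estimator that is at least as accurate as independent sampling from that mixture (Veach & Guibas, 1995; Owen & Zhou, 2000). Only the pooled overlap between the mixture and the target matters.

Whether this remains true under adaptation has been unresolved in two settings. In Monte Carlo, Cornuet et al. (2012) use the mixture weights with adaptive proposals and report that they can control neither bias nor variance. Delyon & Portier (2018, Remark 2) note that their martingale analysis does not cover these weights. In off-policy evaluation, the instance-dependent bound of Madhow et al. (2023) for adaptive logs can exceed the non-adaptive bound by $\sqrt K$, where $K$ is the number of actions. These works study particular estimators. They leave open whether *any* estimator retains the classical guarantee, and what replaces it if none does.

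We answer both questions, with a framing from the theory of self-consuming generative models. Fu et al. (2024) describe a training set as a weighted mixture of earlier generations. They split the error into a statistical term and the total variation (TV) distance from that mixture to the target, and observe that admitting more generated data trades one term against the other. Their samples are drawn afresh from the mixture. In a reused archive, the mixture depends on the samples. We show that a similar split can still be carried out if the mixing weights vary from point to point, and that the resulting bound is optimal. Our contributions are:

1. We give an estimator whose error is a statistical term plus a TV term, for every adaptive rule and with no overlap assumption on individual generations.

2. We prove a matching lower bound for every overlap profile. In particular, bounded $\chi^2$ overlap gives the rate $n^{-1/3}$.

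3. We show that the cost of adaptation with $K$ actions is a factor $K^{1/4}$, up to logarithms, until the cube-root rate takes over. The upper bound extends to tabular reinforcement learning.

4. We determine the rate for Hölder-smooth mean outcomes, up to a logarithmic factor.

## 2 Related Work

For fixed logging policies, mixture weights were studied by Agarwal et al. (2017) and Kallus et al. (2021). For adaptive proposals, Marin et al. (2019) prove consistency of a modified scheme with growing batches. Thijssen & Kappen (2018) point out that the properties of mixture weights need not carry over to general adaptation. Methods for adaptive experiments typically use the importance weight of each round (Hadad et al., 2021; Zhan et al., 2021; Bibaut et al., 2021; Waudby-Smith et al., 2024). They therefore need overlap in individual rounds.

Losses from adaptation are known in linear regression with general covariate vectors (Lattimore, 2023; Lin et al., 2023), where the loss is the square root of the dimension. Theorem 4.8 shows that sampling problems obey a different law.

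Several of our ingredients have precedents. Keeping only the first observations of each action goes back at least to R-max (Brafman & Tennenholtz, 2002). Predictable weights that spend a fixed budget appear in Deshpande et al. (2018) and Hadad et al. (2021). Our TV term also governs approximate rejection sampling (Block & Polyanskiy, 2023), and our regression corrections follow the augmentation idea of Robins et al. (1994). The lower bounds are related to subtractive contamination in robust statistics (Diakonikolas & Kane, 2023). To our knowledge, the rates and the lower-bound constructions are new.

## 3 Background

### 3.1 Adaptive Loops

Let $\pi$ be a known probability density on a $\sigma$-finite measure space $\mathcal X$. An *outcome law* $P(\cdot\mid x)$ is a kernel on $[0,1]$ with mean $h(x)$. The goal is to estimate
$$I=\int h\,\pi .$$

At round $t$, a *rule* selects a density $q_t$ from the past. It draws $X_t\sim q_t$ and then $Y_t\sim P(\cdot\mid X_t)$, using fresh randomness. The estimator sees the whole record $(q_t,X_t,Y_t)_{t\le n}$.

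Importance sampling is the case $Y_t=h(X_t)$. For contextual bandits with i.i.d. contexts, $x$ is a context–action pair, the base measure is the context law times counting measure, and $q_t$ and $\pi$ are action probabilities.

**Definition 3.1 (Pooled overlap).** The exposure, the mixture and the overlap index are
$$S_t=\sum_{j\le t}q_j,\qquad \bar q=\frac{S_n}{n},\qquad V_n=\int_{\pi>0}\frac{\pi^2}{S_n}=\frac{1+\chi^2(\pi\|\bar q)}{n}.$$

A *design* consists of a space, a target, a length $n$ and a rule. A design satisfies a condition such as $V_n\le v$ if the condition holds almost surely under every outcome law. For a class $\mathcal C$ of designs, the *optimal error* is
$$\sup_{\text{design}\in\mathcal C}\ \inf_{\hat I}\ \sup_P\ \|\hat I-I\|_2 ,$$
where $\|\cdot\|_2$ is the root mean square. Thus our lower bounds allow the estimator to know the rule. Our upper bounds never use that knowledge. Constants hidden in $\lesssim$ and $\asymp$ are universal unless stated otherwise.

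### 3.2 Data Cycles

**Balanced Data Cycle.** All rounds enter the mixture $\bar q$ equally. The corresponding estimator is the balance heuristic
$$\hat I_{\rm bal}=\sum_{t\le n}\frac{\pi(X_t)Y_t}{S_n(X_t)}.$$
If the $q_t$ are fixed in advance and $V_n<\infty$, it is unbiased, with variance at most $\sum_t\int q_t\pi^2/S_n^2=V_n$.

**Capped Data Cycle.** Fix a deterministic budget $b(x)\ge0$, and admit data at $x$ only until the exposure there reaches the budget:
$$S_t^b=\min\{S_t,b\},\qquad u_t=\frac{S_t^b-S_{t-1}^b}{q_t}\in[0,1],\tag{1}$$
with $u_t=0$ where $q_t=0$. The mixing weight $u_t$ is known before $X_t$ is drawn, and $\sum_{t\le n}u_tq_t=S_n^b$.

## 4 Theoretical Results for Bounded Outcomes within Adaptive Loops

### 4.1 Capped Data Cycle: Trading Sample Size for Distribution Shift

For $\lambda>0$, take the budget $b=\lambda\pi$ and define
$$\hat I_{n,\lambda}=\frac1\lambda\sum_{t\le n}u_t(X_t)Y_t,\qquad G_n(\lambda)=\int\Big(\pi-\frac{S_n}{\lambda}\Big)_+ .$$
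For $\lambda\le n$, the gap $G_n(\lambda)$ is the smallest TV distance from $\pi$ to a density $p\le S_n/\lambda$.

**Theorem 4.1.** For every design, outcome law and $\lambda>0$,
$$\|\hat I_{n,\lambda}-I\|_2\le\lambda^{-1/2}+\|G_n(\lambda)\|_2,\qquad G_n(\lambda)\le\min\Big\{\frac{\lambda V_n}{4},\ \pi(S_n<\lambda\pi)\Big\}.$$
Moreover, with probability at least $1-\delta$, simultaneously for all $n$,
$$|\hat I_{n,\lambda}-I|\le\sqrt{\frac{2\log(2/\delta)}{\lambda}}+\frac{2\log(2/\delta)}{3\lambda}+G_n(\lambda).\tag{2}$$

**Proof sketch of Theorem 4.1.** We insert the capped mixture $S_n^b/\lambda$ between the estimator and the target. The first difference is a martingale whose variance is limited by the budget. The second is at most the missing mass $G_n(\lambda)$, however that mass depends on the data.

The overlap need not be known in advance.

**Corollary 4.2.** Choose the integer $1\le k\le\log_2(2n)$ that minimizes the right side of (2) with $\lambda=2^k$ and with $\delta$ replaced by $\delta/(k(k+1))$. Let $\hat I_n$ be $\hat I_{n,2^k}$ clipped to $[0,1]$. With probability at least $1-\delta$, for all $n$,
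$$|\hat I_n-I|\lesssim(V_n\ell_n)^{1/3},\qquad \ell_n=\log\frac{2\log(e+1/V_n)}{\delta}.$$

**Remark 4.3. Comparison with Previous Works.** Theorem 4.1 applies even to deterministic rules, for which importance weighting of individual rounds is unavailable. If $\pi\le D\bar q$ almost surely, then $\lambda=n/D$ gives an exactly unbiased estimator with variance at most $D/n$.

The balance heuristic has no comparable guarantee. Take $\pi$ uniform on $[0,1]$ and $Y\equiv1$, and draw $n/2$ points from $\pi$. Draw the other $n/2$ from $(1-\epsilon)\pi+\epsilon\nu$, where $\nu$ is uniform on a neighbourhood of the first sample of measure $\epsilon^2$. This second model slightly memorizes its training data. Then $\chi^2(\pi\|\bar q)\le\epsilon$ and $I=1$, but $\hat I_{\rm bal}\le\epsilon+1/(2-\epsilon)$.

### 4.2 Worst-Case Data Cycle: A Lower Bound for All Estimators

Capping discards data, so one might expect a better estimator to exist. The next theorem rules this out in the worst case.

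**Theorem 4.4.** For all integers $m\ge1$ and $N\ge0$, there is a three-stage design on $16m^2$ points, of length $n=8m^2+N$, with the following properties.

1. $S_n\ge4m^2\pi$ everywhere, and $S_n\ge(4m^2+N)\pi$ outside a set of $\pi$-mass at most $1/(2m)$.
2. For every estimator there is $h:\mathcal X\to\{0,1\}$ such that, with $Y_t=h(X_t)$,
$$\mathbb P\Big(|\hat I-I|\ge\frac1{16m}\Big)\ge\frac1{21}.$$

**Proof sketch of Theorem 4.4.** There are about $m^2$ units with random binary values. The rule samples some units, runs a screening test on unsampled units, and skips those that test positive. It then samples all other units heavily. About $m$ units are skipped, and they share one unknown value. Their removal shifts the counts among the remaining units by only about one standard deviation, so that value cannot be identified. It nevertheless changes $I$ by about $1/m$.

**Remark 4.5. The Role of Adaptation.** A fixed set of mass $1/m$ would receive about $m$ first-stage samples. The skipped set has the same exposure as such a set, but it is chosen to contain no samples.

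### 4.3 Optimal Rates Across Overlap Conditions

**Corollary 4.6.**

(a) For $0<v\le1$, the optimal error over designs with $V_n\le v$ is $\asymp v^{1/3}$. The lower bound uses $n\lesssim1/v$ samples.

(b) Fix $\gamma>0$ and $D>1$. As $n\to\infty$, the optimal error over designs of length $n$ with $\int\pi\,(\pi/\bar q)^\gamma\le D$ is $\asymp n^{-\gamma/(2\gamma+1)}$, with constants depending on $\gamma$ and $D$.

(c) Let $F:(0,\infty)\to[0,1]$ be nondecreasing and eventually equal to $1$. The optimal error over designs with $\pi(S_n<\lambda\pi)\le F(\lambda)$ for all $\lambda$ is
$$\asymp\ \inf_{\lambda>0}\big\{\lambda^{-1/2}+F(\lambda)\big\}.$$

**Remark 4.7. Cubic Sample Growth.** Take $\gamma=1$. Under any fixed positive bound on $\chi^2(\pi\|\bar q)$, however small, accuracy $\epsilon$ requires order $\epsilon^{-3}$ adaptive samples in the worst case. For fixed proposals, order $\epsilon^{-2}$ suffices. By (b), no finite moment of the weights closes this gap.

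### 4.4 Phase Transition in the Number of Actions

Suppose now that $\mathcal X$ has $K$ points. For a deterministic rule, $S_n(a)$ is the number of times action $a$ was taken.

**Theorem 4.8.** Let $K\ge32$ and $0<v\le1$. The optimal error $R_K(v)$ over designs on $K$ points with $V_n\le v$ satisfies
$$\min\{v^{1/3},K^{1/4}v^{1/2}\}\ \lesssim\ R_K(v)\ \le\ \min\big\{1.2\,v^{1/3},\ 3\,(K\log(2eK))^{1/4}v^{1/2}\big\}.$$
The lower bound holds for a deterministic rule with $n\lesssim1/v$ and Bernoulli outcomes.

**Proof sketch of Theorem 4.8.** We use the budget $b=\lambda\pi^2$ and fill the missing mass with a plug-in estimate. Up to a logarithm, the two errors are $\sqrt{K/\lambda}$ and $v\sqrt\lambda$, and we balance them. For the lower bound, the rule samples each action until its successes and failures tie within a prescribed window. A tied action has large exposure but carries no information about the sign of its bias. It therefore plays the role of an unsampled unit in Theorem 4.4.

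**Remark 4.9. The Price of Adaptation.** The plug-in bound, which is the one-step case of Madhow et al. (2023), is $\sum_a\pi(a)S_n(a)^{-1/2}\le\sqrt{KV_n}$ up to logarithms. Theorem 4.8 lowers the exponent of $K$ from $1/2$ to $1/4$ and shows that it cannot be lowered further. The two regimes meet at $K\asymp v^{-2/3}$. Appendix G treats longer horizons.

## 5 Theoretical Results for Smooth Outcomes within Adaptive Loops

The preceding lower bounds use irregular functions $h$, so we next ask whether smoothness removes the loss. Let $\mathcal X=\mathbb R^d$, and let $\pi$ be uniform on $[0,1]^d$. For $s>0$, let $\mathcal H^s$ consist of the functions $h:\mathbb R^d\to[0,1]$ whose partial derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $1$.

**Theorem 5.1.** Let $0<v\le1/2$, and restrict the outcome laws to those with $h\in\mathcal H^s$. The optimal error $R_{s,d}(v)$ over rules with $V_n\le v$ satisfies
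$$v^{\frac{2s+d}{4s+3d}}\ \lesssim\ R_{s,d}(v)\ \lesssim\ v^{\frac{2s+d}{4s+3d}}\sqrt{\log(1/v)},$$
with constants depending only on $s$ and $d$. The lower bound uses $n\lesssim1/v$ samples.

**Proof sketch of Theorem 5.1.** We fill the missing mass by piecewise polynomial regression. That mass is at most $\lambda v$, and regression at exposure $\lambda$ has error about $\lambda^{-s/(2s+d)}$. Balancing their product against $\lambda^{-1/2}$ gives the rate. The lower bound replaces the actions of Theorem 4.8 by smooth bumps.

**Remark 5.2.** The exponent increases from $1/3$ to $1/2$ as $s$ goes from $0$ to $\infty$, and it stays below $1/2$ for every finite $s$. Fixed proposals attain $1/2$ without any smoothness.

## 6 Conclusion

An adaptively generated archive can be much less informative than an independent sample from its mixture. We determined the loss up to constants for every overlap profile, and up to logarithms for finite action sets and smooth outcomes. The logarithmic gaps in Theorems 4.8 and 5.1 remain open. Our lower bounds concern the worst rule, so they do not exclude faster rates for a particular parametric sampler such as that of Cornuet et al. (2012).

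## A Auxiliary Lemmas

We use three published facts.

- **(F1)** If a martingale starts at $0$, has increments bounded by $1$ in absolute value, and has predictable variation at most $W$, then $\mathbb P(\sup_n|M_n|\ge x)\le2\exp(-x^2/(2W+2x/3))$ (Freedman, 1975).
- **(F2)** A binomial variable with integer mean is at least its mean with probability at least $1/2$ (Kaas & Buhrman, 1980).
- **(F3)** The last zero of a simple symmetric random walk of length $2r$ has a law symmetric about $r$ (Feller, 1968, §III.4). Hence the walk has a zero in $[r,2r]$ with probability at least $1/2$.

**Lemma A.1.** For a budget $b$ and a bounded deterministic function $g$, the process
$$M_n(g)=\sum_{t\le n}u_t(X_t)g(X_t)Y_t-\int g\,h\,S_n^b$$
is a martingale with predictable variation at most $\int g^2b$. If $0\le g\le1$, its increments lie in $[-1,1]$.

*Proof.* By (1), the $t$-th summand has conditional mean $\int gh\,(S_t^b-S_{t-1}^b)$. Since $u_t^2\le u_t$, its conditional second moment is at most $\int g^2(S_t^b-S_{t-1}^b)$. Both expressions telescope. If $0\le g\le1$, the summand and its conditional mean both lie in $[0,1]$. ∎

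**Lemma A.2 (Hidden signs).** Let $m\ge1$ be an integer, $L=4m^2$ and $p=1/(2m)$. Let $\sigma_1,\dots,\sigma_L,\eta$ be uniform signs and $\xi_1,\dots,\xi_L$ be Bernoulli$(p)$ variables, all independent. Put
$$B=\{a:\sigma_a=\eta,\ \xi_a=1\},\qquad O=\big(B,(\sigma_a)_{a\notin B}\big).$$
Every function $T$ of $O$ and an independent random seed satisfies
$$\mathbb P\Big(\Big|T-\sum_a\sigma_a\Big|\ge m,\ |B|\le4m\Big)\ge\frac1{21}.$$

*Proof.* Condition on the seed. Consider a value $o$ of $O$ with $|B|=k$, and let $U_+$ and $U_-$ count the two signs outside $B$. For $e=\pm1$,
$$\mathbb P(O=o,\eta=e)=2^{-L-1}p^k(1-p)^{U_e}.$$
On this event $\sum_a\sigma_a=U_+-U_-+ek$. So $T(o)$ errs by at least $k$ for at least one value of $e$. Summing over $o$ gives
$$\mathbb P\Big(\Big|T-\sum_a\sigma_a\Big|\ge k,\ |B|=k\Big)\ge\frac12\binom Lk\Big(\frac p2\Big)^k\,\mathbb E(1-p)^{\max(U_+,U_-)},\tag{3}$$
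where the expectation is over $L-k$ uniform signs.

We have $\mathbb E\max(U_+,U_-)\le(L-k+\sqrt L)/2=(L-k)/2+m$. By Jensen's inequality, the expectation in (3) is at least $(1-p)^{(L-k)/2+m}$.

Since $p\le1/2$, we have $1-p\ge(1-p/2)^2(1-4p^2/9)$. Bernoulli's inequality and $p^2L=1$ then give
$$(1-p)^m\ge\tfrac12,\qquad(1-p)^{(L-k)/2}\ge\tfrac79(1-p/2)^{L-k}.$$
Thus the right side of (3) is at least $\frac7{36}\mathbb P(Z=k)$, where $Z\sim{\rm Bin}(L,p/2)$ has mean $m$. By (F2) and Markov's inequality, $\mathbb P(m\le Z\le4m)\ge1/4$. Summing over $m\le k\le4m$ gives the lower bound $7/144>1/21$. ∎

## B Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* With $b=\lambda\pi$, put $\rho=\pi-S_n^b/\lambda=(\pi-S_n/\lambda)_+$. Then
$$\hat I_{n,\lambda}-I=\frac{M_n(1)}{\lambda}-\int h\rho,\qquad0\le\int h\rho\le G_n(\lambda).\tag{4}$$
Lemma A.1 gives $\mathbb EM_n(1)^2\le\lambda$, which proves the first inequality. Applying (F1) with $W=\lambda$ and $x=\sqrt{2\lambda\log(2/\delta)}+\frac23\log(2/\delta)$ proves (2). Finally, we have the pointwise bounds
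$$\rho\le\frac{\lambda\pi^2}{4S_n},\qquad\rho\le\pi\,\mathbf 1\{S_n<\lambda\pi\},\tag{5}$$
the first by the AM–GM inequality. Integrating them bounds $G_n(\lambda)$. ∎

*Proof of Corollary 4.2.* By a union bound, (2) holds for all $k$ and $n$ with probability at least $1-\delta$. If $V_n\ell_n\ge1/8$, the claim follows from clipping.

Otherwise, $\lambda_*=\ell_n^{1/3}V_n^{-2/3}$ satisfies $4\ell_n\le\lambda_*\le1/(2V_n)\le n/2$. The integer $k$ with $\lambda_*\le2^k<2\lambda_*$ is therefore admissible, and $\log(2k(k+1)/\delta)\lesssim\ell_n$. For this $k$, the right side of (2) is
$$\lesssim\sqrt{\ell_n/\lambda_*}+\lambda_*V_n=2(V_n\ell_n)^{1/3}.$$
The selected $k$ does at least as well. ∎

## C Proof of Theorem 4.4

**The design.** Let $L=4m^2$. The space consists of $2L$ ordered *units* $a$ and one *test point* $a'$ for each unit. The target is uniform on the units. The rule has three stages.

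1. Draw $L$ independent points from $\pi$. Let $J$ be the first $L$ units that were not drawn.
2. Query $a'$ once for each $a\in J$. Let $B\subseteq J$ be the set of units whose test returned $1$. Put $A=B$ if $|B|\le4m$, and $A=\emptyset$ otherwise.
3. Draw $N$ independent points uniformly from the units outside $A$.

The length is $2L+N$. Stage 1 contributes exposure $L\pi$, and Stage 3 contributes at least $N\pi$ outside $A$. Also $\pi(A)\le4m/(2L)=1/(2m)$. This proves property 1.

**The prior.** Take independent uniform signs $\sigma_a$ and $\eta$, and independent $\xi_a\sim{\rm Bernoulli}(1/(2m))$. Set
$$h(a)=\frac{1+\sigma_a}2,\qquad h(a')=\xi_a\mathbf 1\{\sigma_a=\eta\}.\tag{6}$$
Then $I=\frac12+\frac1{4L}\sum_a\sigma_a$.

**The reduction.** Condition on the Stage 1 locations and on the signs outside $J$. The variables $(\sigma_a,\xi_a)_{a\in J}$ and $\eta$ then have the law in Lemma A.2, and $B$ is the set defined there.

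On the event $|B|\le4m$, the rest of the record can be simulated from $O$ and an independent seed. Indeed, Stage 2 reveals only $B$, and Stage 3 reveals only signs outside $B$. So, on this event, any estimator of $I$ yields an estimator of $\sum_{a\in J}\sigma_a$ of the kind covered by the lemma, with error multiplied by $4L$.

Hence $|\hat I-I|\ge m/(4L)=1/(16m)$ with probability at least $1/21$, averaged over the prior. Some fixed $h$ attains at least this average. ∎

## D Proof of Corollary 4.6

Theorem 4.4 gives a root mean square error $\gtrsim1/m$. For each lower bound, it suffices to choose $m$ and $N$ so that its design belongs to the class.

**(a)** Theorem 4.1 with $\lambda=(2/v)^{2/3}$ gives error at most $\frac32(v/2)^{1/3}\le1.2\,v^{1/3}$. For the lower bound, take $m=\lceil v^{-1/3}\rceil$ and $N=\lceil2/v\rceil$. Then $V_n\le1/(8m^3)+1/N\le v$ and $n\le35/v$.

**(b)** Markov's inequality gives $\pi(S_n<\lambda\pi)\le D(\lambda/n)^\gamma$. Theorem 4.1 with $\lambda=n^{2\gamma/(2\gamma+1)}$ gives the upper bound.

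For the lower bound, take $m=\lceil c\,n^{\gamma/(2\gamma+1)}\rceil$ and $N=n-8m^2$. Since $m^2=o(n)$,
$$\int\pi\Big(\frac\pi{\bar q}\Big)^\gamma\le\Big(\frac n{n-4m^2}\Big)^\gamma+\frac1{2m}\Big(\frac n{4m^2}\Big)^\gamma\le1+o(1)+c^{-(2\gamma+1)}.$$
This is at most $D$ for a suitable constant $c$ and all large $n$.

**(c)** The upper bound follows from Theorem 4.1. Let $\epsilon\in(0,1]$ be the infimum in the statement. Take $m=\lceil1/\epsilon\rceil$, and take $N$ so large that $F(4m^2+N)=1$. We check the profile in three ranges.

- For $\lambda\le4m^2$, we have $\pi(S_n<\lambda\pi)=0$.
- For $4m^2<\lambda\le4m^2+N$, we have $\pi(S_n<\lambda\pi)\le1/(2m)\le\epsilon/2\le\epsilon-\lambda^{-1/2}\le F(\lambda)$.
- For larger $\lambda$, we have $F(\lambda)=1$.

The design belongs to the class, and $1/m\ge\epsilon/2$. ∎

## E Proof of Theorem 4.8

### E.1 Upper Bound

The bound $1.2\,v^{1/3}$ was proved in Appendix D. For the other bound, ignore points with $\pi_a=0$ and take $b_a=\lambda\pi_a^2$. Write $S_a=S_n(a)$, which is positive because $V_n<\infty$. Define
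$$T_a=\sum_{t\le n}u_t(a)Y_t\mathbf 1\{X_t=a\},\qquad\hat h_a=\min\Big\{1,\frac{T_a}{S_a^b}\Big\},\qquad\tilde I=\sum_a\pi_a\Big[\frac{T_a}{b_a}+\Big(1-\frac{S_a^b}{b_a}\Big)\hat h_a\Big].$$
With $M_a=M_n(\mathbf 1_{\{a\}})=T_a-h_aS_a^b$, we have
$$\tilde I-I=M_n(\pi/b)+\sum_{a:S_a<b_a}\pi_a\Big(1-\frac{S_a}{b_a}\Big)(\hat h_a-h_a).\tag{7}$$
By Lemma A.1, the first term has second moment at most $\sum_a\pi_a^2/b_a\le K/\lambda$.

Put $\zeta_a=\min\{b_a,|M_a|\}/\sqrt{b_a}$. If $S_a<b_a$, then
$$|\hat h_a-h_a|\le\min\Big\{1,\frac{|M_a|}{S_a}\Big\}\le\frac{\min\{b_a,|M_a|\}}{S_a}=\frac{\zeta_a\sqrt\lambda\,\pi_a}{S_a}.$$
So the sum in (7) is at most $v\sqrt\lambda\max_a\zeta_a$ in absolute value.

For $0<z\le\sqrt{b_a}$, (F1) with $W=b_a$ gives $\mathbb P(\zeta_a\ge z)\le2e^{-3z^2/8}$. For larger $z$ the probability is zero. Therefore
$$\mathbb E\max_a\zeta_a^2\le\int_0^\infty\min\{1,2Ke^{-3y/8}\}\,dy=\tfrac83\log(2eK)=:\kappa .$$
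We obtain $\|\tilde I-I\|_2\le\sqrt{K/\lambda}+v\sqrt{\lambda\kappa}$. The choice $\lambda=\sqrt{K/\kappa}/v$ gives $2(K\kappa)^{1/4}v^{1/2}$, and $2(8/3)^{1/4}<3$.

### E.2 Lower Bound

**The design.** Fix integers $m,r\ge1$, and let $L=4m^2$. Take $4L$ units, each with a test point, for a total of $32m^2$ actions. The target is uniform on the units.

1. Sample each unit until the first time in $[r,2r]$ at which its numbers of ones and zeros agree, and call it *tied*. If there is no such time, stop after $2r$ samples.
2. If at least $L$ units are tied, let $J$ be the first $L$ of them. Query their test points, and define $B$ and $A$ as in Appendix C. If fewer are tied, put $A=\emptyset$.
3. Sample every unit outside $A$ a further $mr$ times.

Pad the record to length $n=52m^3r$ with samples of the first unit outside $A$. In every case,
$$V_n\le\frac1{(16m^2)^2}\Big(\frac{4m}r+\frac{16m^2}{mr}\Big)\le\frac1{m^3r}.$$

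**The prior.** Let $\Delta=(2r)^{-1/2}$. Unit $a$ is Bernoulli with mean $(1+\sigma_a\Delta)/2$. The signs and the deterministic test outcomes are as in (6). Thus
$$I=\frac12+\frac{\Delta}{32m^2}\sum_a\sigma_a.$$

**Ties are frequent and uninformative.** A Stage 1 sequence that ends in a tie at time $\tau\le2r$ has probability $2^{-\tau}(1-\Delta^2)^{\tau/2}$ under either sign. This is at least $2^{-\tau}/2$. By (F3), each unit is tied with probability at least $1/4$, independently of the others. By (F2), at least $L$ units are tied with probability at least $1/2$.

Condition on such a Stage 1 record and on the signs outside $J$. A tied sequence has the same likelihood under both signs. Hence $(\sigma_a,\xi_a)_{a\in J}$ and $\eta$ have the law in Lemma A.2. On $|B|\le4m$, the remaining record can again be simulated from $O$ and an independent seed. Consequently, every estimator satisfies
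$$\mathbb P\Big(|\hat I-I|\ge\frac1{32m\sqrt{2r}}\Big)\ge\frac1{42}\tag{8}$$
on average over the prior, and therefore for some fixed outcome law.

**Choice of parameters.** Take
$$m=\min\big\{\lfloor\sqrt{K/32}\rfloor,\lfloor v^{-1/3}\rfloor\big\},\qquad r=\Big\lceil\frac1{m^3v}\Big\rceil\le\frac2{m^3v},$$
and leave any extra actions unused, with target mass zero. Then $V_n\le v$ and $n\le104/v$. The error in (8) is at least $\sqrt{mv}/64\asymp\min\{K^{1/4}v^{1/2},v^{1/3}\}$. ∎

**Remark E.1.** The test points serve only to make the rule known to the estimator. If a single estimator must work for all rules, the test values can be built into the rule. Then (8) holds on $16m^2$ actions with a uniform target, and each action is sampled at least $r$ times.

## F Proof of Theorem 5.1

In this appendix, constants depend on $s$ and $d$.

### F.1 Upper Bound

**The estimator.** Put $k=\lceil v^{-2/(4s+3d)}\rceil$, $K=k^d$ and $\lambda=k^{2s+d}$, and use the budget $b=\lambda\pi$. Divide $[0,1]^d$ into $K$ equal cubes $Q$. Let $\phi_Q$ be the vector of monomials of degree less than $s$ in the coordinates that map $Q$ to $[0,1]^d$, extended by zero outside $Q$. Its entries lie in $[0,1]$. Define
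$$\Gamma_Q=\int\phi_Q\phi_Q^\top S_n^b,\qquad\hat h=\phi_Q^\top\Gamma_Q^{-1}\sum_{t\le n}u_t(X_t)\phi_Q(X_t)Y_t\quad\text{on }Q.$$
With $\rho$ as in Appendix B, let $\tilde I=\hat I_{n,\lambda}+\int\rho\,\hat h$. By (4),
$$\tilde I-I=\frac{M_n(1)}\lambda+\int\rho\,(\hat h-h).\tag{9}$$

**The Gram matrices.** Write $V_Q=\int_Q1/S_n$ and $\rho_Q=\int_Q\rho$. Then $\sum_QV_Q\le v$, and (5) gives $\rho_Q\le\min\{1/K,\lambda V_Q\}$.

For a unit vector $z$, equivalence of norms on polynomials gives $\int_Q|z^\top\phi_Q|\gtrsim1/K$. By Cauchy–Schwarz,
$$K^{-2}\lesssim(z^\top\Gamma_Qz)\int_Q\frac1{S_n^b}\le(z^\top\Gamma_Qz)\Big(V_Q+\frac1{\lambda K}\Big).$$
Thus $\Gamma_Q$ is invertible, and
$$\rho_Q\|\Gamma_Q^{-1}\|\lesssim\rho_Q\Big(K^2V_Q+\frac K\lambda\Big)\le2KV_Q.\tag{10}$$

**The regression error.** By Taylor's theorem, $h=\phi_Q^\top c_Q+e$ on $Q$, with $|e|\lesssim k^{-s}$. Therefore
$$\hat h-h=\phi_Q^\top\Gamma_Q^{-1}\Big(\int\phi_Q\,e\,S_n^b+M_n(\phi_Q)\Big)-e\quad\text{on }Q.$$
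Using $\int_QS_n^b\le\lambda/K$ and (10), and summing over $Q$, we get
$$\int\rho\,|\hat h-h|\lesssim v\Big(\lambda k^{-s}+K\max_Q|M_n(\phi_Q)|\Big).$$

Each coordinate of $M_n(\phi_Q)$ has predictable variation at most $\lambda/K=k^{2s}$. By (F1), a union bound and integration of the tail,
$$\Big\|\max_Q|M_n(\phi_Q)|\Big\|_2\lesssim k^s\sqrt{\log(2K)}+\log(2K)\lesssim k^s\sqrt{\log(2K)}.$$
Substituting in (9) yields
$$\|\tilde I-I\|_2\lesssim k^{-(2s+d)/2}+v\,k^{s+d}\sqrt{\log(2K)}\lesssim v^{\frac{2s+d}{4s+3d}}\sqrt{\log(1/v)}.$$

### F.2 Lower Bound

**The prior.** Let $m=\lceil v^{-d/(4s+3d)}\rceil$, $k=\lceil(16m^2)^{1/d}\rceil$ and $K=k^d\asymp m^2$. Divide $[0,1]^d$ into $K$ equal cubes, and call $16m^2$ of them units. The test cube of a unit is its translate by $(2,0,\dots,0)$.

Fix a smooth function $0\le\psi\le1$, compactly supported in $(0,1)^d$ and equal to $1$ on a central subcube, which we call the plateau. Let $\psi_a$ and $\psi_a'$ be its rescaled copies on unit $a$ and on its test cube. Put $r=\lceil C_0k^{2s}\rceil$ with $C_0\ge1$, and $\Delta=(2r)^{-1/2}$. With $\sigma,\eta,\xi$ as before, define the outcomes as follows.

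- At $x$ in unit $a$, with probability $\psi_a(x)$ the outcome is a coin flip in $\{0,1\}$ with mean $(1+\sigma_a\Delta)/2$. Otherwise it is $1/2$.
- At $x$ in the test cube of $a$, it is $\frac12+\frac\Delta2\xi_a\mathbf 1\{\sigma_a=\eta\}\psi_a'(x)$.
- Elsewhere it is $1/2$.

The mean is $1/2$ plus disjoint smooth bumps of width $1/k$ and height at most $C_0^{-1/2}k^{-s}$. It belongs to $\mathcal H^s$ when $C_0$ is a sufficiently large constant.

**The design.** We run the rule of Appendix E.2 on the coin flips. In Stage 1, first draw $r$ uniform points from each unit, which produces at most $r$ flips. Then draw at most $2r$ points from its plateau, until the stopping rule for its flips is met. In Stage 2, one draw from the plateau of a test cube reveals the test value. In Stage 3, draw $mr$ uniform points from each of the $K$ cubes that is not in $A$. Pad to a fixed length $n\lesssim m^3r$ with draws far from all cubes.

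A cube with at least $j$ uniform draws contributes at most $1/(K^2j)$ to $V_n$. Since $K\ge16m^2$ and $r\ge m^{4s/d}$,
$$V_n\le\frac{4m}{K^2r}+\frac1{Kmr}\le\frac1{m^3r}\le v.$$
Also $r\lesssim m^{4s/d}$, so $n\lesssim1/v$.

**The reduction.** The flips of unit $a$ are i.i.d. given $\sigma_a$, and they are the only factors of the Stage 1 likelihood that involve $\sigma_a$. The argument of Appendix E.2 therefore applies unchanged. Here
$$I=\frac12+\frac{\Delta\int\psi}{2K}\sum_a\sigma_a.$$
So, with probability at least $1/42$, the error is
$$\gtrsim\frac{\Delta m}K\asymp m^{-1-2s/d}\asymp v^{\frac{2s+d}{4s+3d}}.\qquad∎$$

## G Extension to Tabular Reinforcement Learning

Consider an episodic Markov decision process with horizon $H$, a fixed initial state and rewards in $[0,1/H]$. Let $K$ be the number of step–state–action triples $z$. A known target policy has value $I$ and visits $z$ with probability $\omega_z$. An arbitrary adaptive learner collects $n$ episodes and visits $z$ a total of $N_z$ times. The new difficulty is that the weights $\omega_z$ are unknown.

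**Theorem G.1.** Fix $v>0$, an integer $n_0\ge1$ and $\delta\in(0,1)$, and let $\ell=\log(2K(n+2)/\delta)$. There is an estimator for which the following holds with probability at least $1-\delta$. If $\sum_z\omega_z^2/N_z\le v$ and $\min_zN_z\ge n_0$, then
$$|\hat I-I|\le3K^{1/4}\sqrt{v\ell}+CK^2(\ell/n_0)^{3/4},$$
where $C$ is universal.

The second term is of lower order when $K$ is fixed and $n_0\asymp n$. Remark E.1, with $r$ a large power of $m$, shows that the exponent $1/4$ cannot be reduced.

*Proof.* We may assume $\ell\le n_0$, since otherwise the bound is trivial.

**The estimator.** Let $\lambda=\sqrt K/v$ and $b(x)=\max\{\lceil\lambda x^2\rceil,n_0\}$. Let $\tilde\omega$ be the visit probabilities of the target policy in the empirical model built from all data. Build a second empirical model from the first $n_z=\min\{N_z,b(\tilde\omega_z)\}$ visits to each $z$. Let $\hat I$ and $\hat\omega$ be the value and the visit probabilities of the target policy in this second model.

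**Concentration.** Generate an infinite i.i.d. list of reward–transition pairs for each $z$, and let the $j$-th visit use the $j$-th pair. For each pair, add the reward to the true value of the target policy at the next state. This sum lies in $[0,1]$. Let $\zeta_{z,j}$ be its centered version, and let $\bar\zeta_z(j)$ be the average of the first $j$ of these. Telescoping the Bellman equations in the second model gives
$$\hat I-I=\sum_z\hat\omega_z\,\bar\zeta_z(n_z).\tag{11}$$

Put $b_z=b(\omega_z)$, which is deterministic. By Hoeffding's inequality, each of the following statements fails with probability at most $2e^{-2\ell}$.

- For a given $z$ and $i<j$ in $\{0,\dots,n\}\cup\{b_z\}$, we have $|\sum_{i<t\le j}\zeta_{z,t}|\le\sqrt{(j-i)\ell}$.
- A given empirical transition probability based on the first $j\le n$ visits is within $\sqrt{\ell/j}$ of the truth.
- $|\sum_z\omega_z\bar\zeta_z(b_z)|\le\sqrt{K\ell/\lambda}$.

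There are at most $2K^2(n+2)^2$ such statements, so all hold with probability at least $1-\delta$. We work on this event.

Summing transition errors over steps and next states gives
$$|\tilde\omega_z-\omega_z|,\ |\hat\omega_z-\omega_z|\le K\sqrt{\ell/n_0}.$$
For positive $i<j$ as above, write $\bar\zeta_z(i)-\bar\zeta_z(j)=(\frac1i-\frac1j)\sum_{t\le i}\zeta_{z,t}-\frac1j\sum_{i<t\le j}\zeta_{z,t}$. This gives
$$|\bar\zeta_z(i)-\bar\zeta_z(j)|\le2\sqrt{\ell\,|1/i-1/j|}.\tag{12}$$

**The main term.** Let $n_z^\circ=\min\{N_z,b_z\}$. If $N_z<b_z$, then $N_z<\lambda\omega_z^2$. Hence, by (12),
$$\Big|\sum_z\omega_z\bar\zeta_z(n_z^\circ)\Big|\le\sqrt{\frac{K\ell}\lambda}+2\sqrt\ell\sum_{z:N_z<\lambda\omega_z^2}\frac{\omega_z}{\sqrt{N_z}}\le\sqrt{\frac{K\ell}\lambda}+2v\sqrt{\lambda\ell}=3K^{1/4}\sqrt{v\ell}.$$

**The remainders.** Replacing $\hat\omega$ by $\omega$ in (11) costs at most $K^2\ell/n_0$. It remains to replace $n_z$ by $n_z^\circ$.

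Let $f(x)=1/\max\{\lambda x^2,n_0\}$, so that $|1/b(x)-f(x)|\le n_0^{-2}$. With $e_z=|\tilde\omega_z-\omega_z|\le1$, we have
$$\omega_z^2\,|f(\tilde\omega_z)-f(\omega_z)|\le4e_z/n_0.$$
If $e_z\ge\omega_z/2$, this follows from $0\le f\le1/n_0$. Otherwise it follows from $|f'(x)|\le2/(n_0x)$.

Since $|1/n_z-1/n_z^\circ|\le|1/b(\tilde\omega_z)-1/b_z|$, inequality (12) yields
$$\sum_z\omega_z|\bar\zeta_z(n_z)-\bar\zeta_z(n_z^\circ)|\le2\sum_z\sqrt{\ell\Big(\frac{4e_z}{n_0}+\frac2{n_0^2}\Big)}\lesssim K^{3/2}\Big(\frac\ell{n_0}\Big)^{3/4}.$$
Adding the main term and the two remainders proves the theorem. ∎
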